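# How Fast Can the Barrier Vanish? Exact Thresholds for Strict Complementarity in ACVI

Claude

*Autonomous unpublished manuscript*

**Abstract.** ACVI solves constrained monotone variational inequalities (VIs) by ADMM steps on a logarithmic barrier whose weight $\mu_k$ tends to zero. Chavdarova et al. (2024) obtained the same last-iterate rate with the barrier and with a projection in its place, which leaves open what the barrier contributes. We ask when ACVI has the characteristic property of interior point methods: it reaches a strictly complementary solution whenever one exists. For four problem classes we give a necessary and sufficient condition on the weights. For affine operators, convex polynomial constraints of degree $d$, and nonincreasing weights, the property holds exactly when $\mu_k$ is not $\mathcal O(k^{-(d+1)/(d-1)})$. The threshold is thus $k^{-3}$ for quadratic and semidefinite constraints. It is geometric decay for linear constraints, and summability for general smooth ones. As a consequence, removing the barrier more slowly can make ACVI converge faster.

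## 1 Introduction

Given a monotone map $F$ and a compact convex set $\mathcal C\subset\mathbb R^n$, the constrained VI asks for $x^\star\in\mathcal C$ with
$$\langle F(x^\star),x-x^\star\rangle\ge0\qquad\text{for all }x\in\mathcal C.\tag{cVI}$$
Suppose that $\mathcal C$ is described by linear equations and convex inequalities. The ACVI method of Yang et al. (2023) alternates between two subproblems. One handles $F$ and the equations, and the other handles the inequalities through a log barrier with a geometrically decreasing weight.

Chavdarova et al. (2024) proved an $\mathcal O(1/\sqrt K)$ last-iterate rate for ACVI when the weight is small enough. They proved the same rate for P-ACVI, which replaces the barrier by a projection. In this analysis the barrier is an error term, and nothing is lost by making it smaller.

For classical interior point methods, however, the barrier also determines *which* solution is found. Their limits are strictly complementary when possible, so they reveal which constraints are active at every solution. For splitting methods, strict complementarity of the limit is the main known condition for linear convergence on curved constraints. This suggests two questions:

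- *For which barrier schedules does ACVI reach a strictly complementary solution?*
- *Can a barrier that vanishes too quickly slow the method down?*

We answer both. The relevant quantity is the remaining barrier mass $M_k=\sum_{j\ge k}\mu_j$. We show that ACVI can converge to a degenerate solution only if its distance to the *whole* primal-dual solution set stays above a multiple of $\sqrt{M_k}$. For constraints of degree $d$, such a run also has distance $\mathcal O(k^{-1/(d-1)})$. Comparing the two bounds gives a sufficient condition. Examples in dimension at most three show that it is necessary.

Our contributions are:

- An exact description of the schedules that guarantee strict complementarity, for linear, polynomial, semialgebraic and general smooth constraints (Theorems 3.1 and 3.2).
- The corresponding conditions on the inner-loop lengths of ACVI. No fixed length suffices in any of these classes (Corollary 3.3).
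- Rates for quadratic and semidefinite constraints. The weights $k^{-\alpha}$ give error $\mathcal O(k^{-\alpha})$ for $1<\alpha<3$, but the error can be $\Omega(1/k)$ for every $\alpha\ge3$. A feedback rule for the weight gives linear convergence from every initialization (Theorem 4.1).

### 1.1 Related Works

**Limits of interior point methods.** Selection of strictly complementary solutions goes back to McLinden (1980) for central paths and to Güler and Ye (1993) for interior point iterates. Luo et al. (1998) treat semidefinite programs (SDPs). These results concern points on or near the central path. We impose no such proximity.

**Splitting with a barrier.** The ABIP method (Lin et al., 2021; Deng et al., 2022) solves each barrier problem by ADMM to a prescribed tolerance. Zhou et al. (2026) add a barrier to the primal-dual hybrid gradient method (PDHG), and Pereira and Goulart (2026) study barrier splitting at a fixed weight.

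For gradient and proximal methods, there is a classical distinction between slowly vanishing penalties, which select a particular solution, and quickly vanishing ones, which give some solution (Attouch and Cominetti, 1996; Cominetti, 1997; Cabot, 2005). Our argument for nonsummable weights follows that tradition. The geometric and polynomial thresholds lie inside the summable regime and are, to our knowledge, new.

**Strict complementarity and linear convergence.** ADMM and PDHG converge linearly on SDPs and related conic programs *provided that their limit* is strictly complementary (Kang et al., 2025; Jiang, 2026; Ding et al., 2026). Kang and Yang (2026) describe the slow second-order drift of ADMM near degenerate solutions, and our curved example exploits a drift of this kind.

The closest work is Ding and Yang (2026). Their log-det Bregman variant of PDHG selects a strictly complementary solution of an SDP, when one exists, and converges linearly. There the barrier defines the proximal geometry, whereas here it is a vanishing penalty and the question is how fast it may vanish. Theorem 4.1(ii) is a counterpart of their guarantee for Euclidean ADMM steps and affine monotone VIs.

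## 2 Preliminaries

**Notation.** Matrices carry the trace inner product, and $\succeq$ is the semidefinite order. We write $S'(y)$ for a derivative and $S'(y)^*$ for its adjoint. The positive constants $c,C$ do not depend on $k$ and may change between occurrences.

**Problem.** Let $\mathcal C=\mathcal C_=\cap\mathcal C_\le$, where
$$\mathcal C_==\{x:Ax=b\},\qquad \mathcal C_\le=\{y:S(y)\succeq0\}.$$
Here $S$ is a $C^2$ map from $\mathbb R^n$ to the symmetric $m\times m$ matrices, concave with respect to $\succeq$. Scalar constraints $\varphi_i\le0$ correspond to $S=\operatorname{diag}(-\varphi_i)$, and then $-\log\det S$ is the usual ACVI barrier. Let $P$ be the orthogonal projector onto $\ker A$.

**Definition 2.1 (strict complementarity).** We call $(y,Y)$ a *KKT pair* if $y\in\mathcal C$, $Y\succeq0$, $S(y)Y=0$, and $\lambda=-S'(y)^*Y$ satisfies $P(F(y)+\lambda)=0$. We then call $(y,\lambda)$ a *KKT point*. The point is *strictly complementary* if $Y$ can be chosen with $S(y)+Y\succ0$, and *degenerate* otherwise.

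Throughout, we assume that:

1. $F$ is continuous, and monotone on $\mathcal C_=$;
2. $\mathcal C$ is compact and contains a point $\hat y$ with $S(\hat y)\succ0$;
3. a strictly complementary KKT point exists.

**Algorithm 1 (ACVI, with all steps numbered consecutively).** Given $\beta>0$ and $y_0,\lambda_0\in\mathbb R^n$, for $k=1,2,\dots$:

1. Find $x_k\in\mathcal C_=$ with $P\big(F(x_k)+\lambda_{k-1}+\beta(x_k-y_{k-1})\big)=0$.
2. Set $y_k=\arg\min_y\ -\mu_k\log\det S(y)+\frac\beta2\|y-x_k-\lambda_{k-1}/\beta\|^2$.
3. Set $\lambda_k=\lambda_{k-1}+\beta(x_k-y_k)$.

When $\mu_k=0$, step 2 means projection onto $\mathcal C_\le$. Thus P-ACVI is the case $\mu_k\equiv0$.

**Definition 2.2 (selecting schedule).** A *schedule* is a positive sequence $\mu_k\to0$, with tails $M_k=\sum_{j\ge k}\mu_j\in(0,\infty]$. It *selects* on a class of problems if all cluster points of $(y_k,\lambda_k)$ are strictly complementary KKT points, for every problem in the class and every initialization.

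## 3 Exact Thresholds for the Barrier Schedule

### 3.1 Sufficient conditions

**Theorem 3.1 (selection).** *A schedule selects on each class below if it satisfies the condition in the same row.*

| | Operator | Constraints | Condition |
|---|---|---|---|
| (a) | affine | scalar and linear | $M_k$ is not $\mathcal O(q^k)$ for any $q<1$ |
| (b) | affine | $S$ polynomial of degree $\le d$, with $d\ge2$ even | $M_k$ is not $\mathcal O(k^{-2/(d-1)})$ |
| (c) | semialgebraic | $S$ semialgebraic | $M_k$ is not $\mathcal O(k^{-\varepsilon})$ for any $\varepsilon>0$ |
| (d) | arbitrary | arbitrary | $M_1=\infty$ |

*The iterates are always bounded. If $M_1<\infty$, they converge. If $M_1=\infty$, every cluster point is an analytic center, meaning that it comes from a KKT pair maximizing $\det(S(y)+Y)$.*

### 3.2 The conditions are necessary

**Theorem 3.2 (degenerate limits).** *Suppose that a schedule violates the condition in one of the rows. Then that class contains a problem on which ACVI converges to a degenerate KKT point from a nonempty open set of initializations.*

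*The problem can be chosen with $n\le3$, linear $F$ and scalar $C^\infty$ constraints. In row (b), the distance from $y_k$ to the solution set is at least $ck^{-1/(d-1)}$. The statements for rows (a) and (b) also hold for P-ACVI.*

For a nonincreasing schedule we have $k\mu_{2k}\le M_k$. Hence it selects on class (b) **if and only if**
$$\sup_k\ k^{\frac{d+1}{d-1}}\,\mu_k=\infty .$$
The exponent depends on neither the dimension nor the number of constraints.

**Corollary 3.3 (inner-loop lengths).** *Let ACVI use the weight $\delta^{t+1}\mu_{-1}$ for $K_t\ge1$ consecutive steps, where $t=0,1,\dots$ and $0<\delta<1$. This schedule selects:*

- *on class (a) if and only if $K_0+\dots+K_t$ is not $\mathcal O(t)$;*
- *on class (b) if and only if $K_t$ is not $\mathcal O(\delta^{-t(d-1)/(d+1)})$;*
- *on class (d) if and only if $\sum_tK_t\delta^t=\infty$.*

Indeed, the bounds $\mu_k=\mathcal O(q^k)$ and $\mu_k=\mathcal O(k^{-\alpha})$ need only be tested at $k=K_0+\dots+K_t$.

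Chavdarova et al. (2024) observed that a long first inner loop compensates for short later ones. Their bilinear test problems have a unique interior solution, so selection plays no role there. For selection, the value of $K_0$ is irrelevant.

## 4 Specialization to Quadratic and Semidefinite Constraints

Now let $S$ be affine. This covers convex quadratic constraints: if $l$ is affine, then
$$l(y)-\|Qy\|^2=\det\begin{pmatrix}I&Qy\\(Qy)^\top&l(y)\end{pmatrix},$$
so the scalar and matrix descriptions give the same iterates. They also give the same notion of strict complementarity (App. A). Our example for $d=2$ is quadratic, so the threshold for affine $S$ is exactly $k^{-3}$.

**Theorem 4.1 (rates).** *Let $F$ and $S$ be affine. In both cases below, and from every initialization, ACVI converges to a strictly complementary KKT point.*

*(i) If $\mu_k=k^{-\alpha}$ with $1<\alpha<3$, then $x_k$ and $y_k$ are within $\mathcal O(k^{-\alpha})$ of the solution set.*

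*(ii) Fix $1<\gamma<3/2$ and $0<\delta<1$, and after step 1 set*
$$\mu_k=\min\{1/k,\ \|x_k-y_{k-1}\|\}^\gamma+\delta^k .$$
*Then $(x_k,y_k,\lambda_k)$ converges R-linearly.*

The gap function $\max_{x\in\mathcal C}\langle F(x_k),x_k-x\rangle$ obeys the same bounds, since it is locally Lipschitz and vanishes at solutions.

The rate in (i) improves as $\alpha$ increases to $3$. At $\alpha=3$ and beyond, Theorem 3.2 gives runs with error $\Omega(1/k)$. The same lower bound applies to geometric schedules and to P-ACVI.

## 5 Discussion

The barrier matters even when projection is cheap. It can decide which solution ACVI reaches, and whether convergence is linear. The amount needed is governed by how flat the constraints can be.

Our results are asymptotic, have instance-dependent constants, and assume exact subproblem solves. Necessity is proved for the stated VI classes, and subclasses such as linear programs might allow faster decay. We do not treat problems that have no strictly complementary solution.

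## A Additional Background

Dividing $F$, $\lambda_k$ and $\mu_k$ by $\beta$ reduces everything to $\beta=1$. None of our arguments is affected by a constant factor in $\mu_k$, so we take $\beta=1$.

**Normal cones.** By Slater's condition, the normal cone of $\mathcal C_\le$ at $y$ is
$$\mathcal N(y)=\{-S'(y)^*Y:\ Y\succeq0,\ S(y)Y=0\}.$$
Linear maps commute with relative interiors of convex sets. Hence a KKT point is strictly complementary exactly when $\lambda\in\operatorname{ri}\mathcal N(y)$.

**The Douglas–Rachford map.** Let $\Pi$ be the projection onto $\mathcal C_\le$, and let $J$ be the resolvent of $F$ plus the normal cone of $\mathcal C_=$. Both $J$ and
$$Tz=z-\Pi z+J(2\Pi z-z)$$
are firmly nonexpansive (Lions and Mercier, 1979). The fixed points of $T$ form the closed convex set
$$\mathcal Z=\{y^\star+\lambda^\star:(y^\star,\lambda^\star)\text{ is a KKT point}\}.$$
A point $z^\star\in\mathcal Z$ determines its KKT point through $y^\star=\Pi z^\star$.

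**Error bounds.** We use two standard results.

- If $T$ is piecewise affine with finitely many polyhedral pieces, then $\operatorname{dist}(z,\mathcal Z)\le C\|z-Tz\|$ whenever the right side is small enough (Robinson, 1981).
- If $T$ is semialgebraic, then on each compact set $\operatorname{dist}(z,\mathcal Z)^p\le C\|z-Tz\|^2$ for some $p\ge2$. This is the Łojasiewicz inequality (Bochnak et al., 1998, §2.6).

The first applies in class (a), and the second in class (c).

## B Missing Proofs

### B.1 Proof of Theorem 3.1

#### B.1.1 Setting and notations

For $k\ge1$, put
$$z_k=y_k+\lambda_k,\qquad D_k=\operatorname{dist}(z_k,\mathcal Z),\qquad S_k=S(y_k),\qquad Y_k=\mu_kS_k^{-1}.$$
If $\mu_k=0$, let $Y_k$ be any multiplier of the projection instead. In both cases,
$$\lambda_k=-S'(y_k)^*Y_k,\quad S_kY_k=\mu_kI,\quad x_{k+1}=J(y_k-\lambda_k),\quad z_{k+1}=x_{k+1}+\lambda_k.$$
Write $r_{k+1}=\|z_{k+1}-z_k\|=\|x_{k+1}-y_k\|$.

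Given a KKT pair $(y^\star,Y^\star)$, with associated $S^\star,\lambda^\star,z^\star$, define
$$\chi_k=\langle y_k-y^\star,\lambda_k-\lambda^\star\rangle,\qquad g_k=\langle S^\star,Y_k\rangle+\langle Y^\star,S_k\rangle\ge0,$$
$$B(y)=S^\star+S'(y^\star)(y-y^\star)-S(y)\succeq0,\qquad \ell(y)=\langle Y^\star,B(y)\rangle\ge0.$$
We also fix a KKT pair $(\bar y,\bar Y)$ with $\bar S+\bar Y\succ0$. Bars mark the quantities attached to it.

#### B.1.2 Intermediate results

**Lemma B.1.** *For every KKT pair,*
$$\|z_{k+1}-z^\star\|^2\le\|z_k-z^\star\|^2-r_{k+1}^2-2\chi_k,\tag{1}$$
$$\chi_k\ge g_k+\ell(y_k)-m\mu_k,\tag{2}$$
$$g_k\ge\mu_k\langle S^\star+Y^\star,(S_k+Y_k)^{-1}\rangle\quad\text{if }\mu_k>0.\tag{3}$$
*Moreover,*
$$\|z_{k+1}-Tz_k\|\le\|y_k-\Pi z_k\|\le\sqrt{m\mu_k}.\tag{4}$$
*The set of KKT pairs is compact, and $(y_k,Y_k)$ is bounded whenever $(z_k)$ is.*

*Proof.* Let $s=x_{k+1}-y_k$. Step 1 and monotonicity give
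$$\langle s+\lambda_k-\lambda^\star,\ s+y_k-y^\star\rangle\le0.$$
Thus $\langle s,z_k-z^\star\rangle\le-\|s\|^2-\chi_k$, which yields (1).

Next,
$$\chi_k=\langle Y_k,S'(y_k)(y^\star-y_k)\rangle+\langle Y^\star,S'(y^\star)(y_k-y^\star)\rangle.$$
By concavity, the first term is at least $\langle Y_k,S^\star\rangle-m\mu_k$. The second equals $\langle Y^\star,S_k\rangle+\ell(y_k)$. This proves (2).

Both $S_k^{-1}$ and $Y_k^{-1}$ dominate $(S_k+Y_k)^{-1}$, which proves (3).

The proof of (2) used only $\lambda^\star\in\mathcal N(y^\star)$. Applied to $(\Pi z_k,z_k-\Pi z_k)$, it gives the second inequality in (4). The first follows from
$$z_{k+1}=\tfrac12z_k+\tfrac12(2J-I)(2y_k-z_k)$$
and the nonexpansiveness of $2J-I$.

Finally, concavity gives $\langle Y_k,S(\hat y)\rangle\le m\mu_k+\langle\lambda_k,y_k-\hat y\rangle$. For a KKT pair, the same bound reads $\langle Y^\star,S(\hat y)\rangle\le\langle F(y^\star),\hat y-y^\star\rangle$. Together with (4), these prove the last claims. ∎

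**Lemma B.2.** *For every schedule, $D_k\to0$. If $M_1<\infty$, then $z_k$ converges. If $M_1=\infty$, then all cluster points are analytic centers.*

*Proof.* We use the following elementary fact. Let $\alpha_k\ge0$ satisfy $\alpha_{k+1}\le\alpha_k+o(1)$, and let $\pi_k\ge0$ have infinite sum. Suppose that for each $\varepsilon>0$ there is $c>0$ such that
$$\alpha_{k+1}\le\alpha_k-c\pi_k\quad\text{for all large }k\text{ with }\alpha_k\ge\varepsilon.$$
Then $\alpha_k\to0$. Indeed, the sequence falls below $\varepsilon$ infinitely often, and afterwards cannot exceed $\varepsilon+o(1)$.

We first show that $\|z-Tz\|$ is bounded away from zero when $\operatorname{dist}(z,\mathcal Z)\ge\varepsilon$. Let $z^\star$ be the projection of $z$ onto $\mathcal Z$, let $u$ be the unit vector along $z-z^\star$, and put $z'=z^\star+\varepsilon u$. Since $I-T$ is firmly nonexpansive,
$$\|z-Tz\|\ge\langle z-Tz,u\rangle\ge\langle z'-Tz',u\rangle\ge\|z'-Tz'\|^2/\varepsilon.$$
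The last expression has a positive minimum on the compact set $\{\operatorname{dist}(\cdot,\mathcal Z)=\varepsilon\}$.

By (1), (2) and (4), the elementary fact applies with $\alpha_k=D_k^2$ and $\pi_k=1$. Thus $D_k\to0$. By Lemma B.1, $(y_k,Y_k)$ is bounded and its cluster points are KKT pairs.

If $M_1<\infty$, then $\|z_k-z^\star\|^2+2mM_k$ is nonincreasing for each $z^\star\in\mathcal Z$. Taking $z^\star$ to be a cluster point proves convergence.

Suppose $M_1=\infty$. Let $\Omega>0$ be the maximum of $\det(S(y)+Y)$ over KKT pairs. Let $\alpha_k$ be the squared distance from $z_k$ to the compact subset of $\mathcal Z$ coming from maximizers. By (1)–(3) and the AM–GM inequality,
$$\alpha_{k+1}\le\alpha_k-2m\mu_k\Big[\big(\Omega/\det(S_k+Y_k)\big)^{1/m}-1\Big].$$
The bracket is bounded below by a positive constant for large $k$ with $\alpha_k\ge\varepsilon$. Otherwise a subsequence of these iterates would converge to a maximizer. The elementary fact, with $\pi_k=\mu_k$, gives $\alpha_k\to0$. ∎

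This proves row (d), and all other rows when $M_1=\infty$. From now on assume $M_1<\infty$. Let $z_\infty=y_\infty+\lambda_\infty$ be the limit, and put
$$\rho_k=\|z_k-z_\infty\|,\qquad e_k=(\rho_k^2+2mM_k)^{1/2}.$$
The sequence $e_k$ is positive, nonincreasing, and tends to zero. By (2),
$$\|y_k-y_\infty\|^2+\|\lambda_k-\lambda_\infty\|^2\le\rho_k^2+2m\mu_k\le e_k^2.\tag{5}$$
Summing (1) and (2) for $\bar z$ gives
$$\sum_{j\ge k}\big(r_{j+1}^2+\bar g_j+\bar\ell(y_j)\big)\le\|z_k-\bar z\|^2-\|z_\infty-\bar z\|^2+2mM_k\le C\rho_k+2mM_k.\tag{6}$$

The next lemma is the main step. It needs no structure beyond the standing assumptions.

**Lemma B.3.** *If the limit is degenerate, then $e_k\le CD_k$ for all large $k$. In particular, $M_k\le CD_k^2$.*

*Proof.* **Step 1: $S_k+Y_k$ has an eigenvalue of size $\mathcal O(e_k)$.** Since $\lambda_\infty\notin\operatorname{ri}\mathcal N(y_\infty)$, there is a vector $u$ such that $\langle\cdot,u\rangle$ vanishes at $\lambda_\infty$ and is nonpositive, but not identically zero, on $\mathcal N(y_\infty)$.

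Let $Q$ be the orthogonal projector onto $\ker S(y_\infty)$. Then $U=Q[S'(y_\infty)u]Q$ is positive semidefinite and nonzero.

By (5) and $S_kY_k=\mu_kI$, we have $S(y_\infty)Y_k=\mathcal O(e_k)$. Hence $Y_k=QY_kQ+\mathcal O(e_k)$, and
$$\langle Y_k,U\rangle=-\langle\lambda_k,u\rangle+\mathcal O(e_k)=\mathcal O(e_k).$$
Take a unit eigenvector $v$ of $U$ with positive eigenvalue. It lies in $\ker S(y_\infty)$, so $v^\top(S_k+Y_k)v=\mathcal O(e_k)$.

**Step 2: $e_k\le C\rho_k$.** By (3) and Step 1,
$$\bar g_j\ge c\mu_j/e_j\ge c\mu_j/e_k\qquad(j\ge k).$$
So (6) gives $cM_k/e_k\le C\rho_k+2mM_k$. Since $e_k\to0$, we obtain $M_k\le C\rho_ke_k$ for large $k$. Therefore $e_k^2\le C\rho_ke_k$.

**Step 3: $D_k/\rho_k\to1$.** For every $z^\star\in\mathcal Z$ we have $\|z_\infty-z^\star\|^2\le\|z_k-z^\star\|^2+2mM_k$. Expanding the square gives
$$2\langle z_k-z_\infty,z^\star-z_\infty\rangle\le e_k^2\le C\rho_k^2.$$
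Thus any cluster point $w$ of the unit vectors $(z_k-z_\infty)/\rho_k$ is normal to $\mathcal Z$ at $z_\infty$. Along a subsequence converging to $w$,
$$D_k\ge\langle w,z_k-z_\infty\rangle=(1-o(1))\rho_k.$$
Since $D_k\le\rho_k$, the claim follows. ∎

Choose an orthonormal basis in which $\bar S=\operatorname{diag}(\bar S_{11},0)$ and $\bar Y=\operatorname{diag}(0,\bar Y_{22})$, with both named blocks positive definite. Set
$$\omega_k=\|(S_k)_{12}\|+\|(S_k)_{22}\|+\|(Y_k)_{11}\|+\|(Y_k)_{12}\|.$$
Since $S_k$ and $Y_k$ are bounded and positive semidefinite,
$$\|(S_k)_{22}\|+\|(Y_k)_{11}\|+\omega_k^2\le C\bar g_k.\tag{7}$$

The following bound adapts the facial argument of Sturm (2000) to polynomial constraints.

**Lemma B.4.** *In class (b), the zero set $V$ of $\bar\ell$ is an affine space, and*
$$D_k\le C\big(r_{k+1}+\omega_k+\operatorname{dist}(y_k,V)\big),\tag{8}$$
$$D_k^d\le C\big(r_{k+1}^2+\bar g_k+\bar\ell(y_k)\big).\tag{9}$$

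*Proof.* The function $\bar\ell$ is a nonnegative convex polynomial of degree at most $d$, vanishing at $\bar y$. Its zero set is convex and contains the line through any two of its points. Hence it is affine.

For $y\notin V$ in a bounded set, write $y=y'+tu$ with $y'\in V$, $t>0$, and $u$ a unit normal to $V$. The polynomial $f(s)=\bar\ell(y'+su)$ is nondecreasing for $s\ge0$, and $f(1)\ge c$ by compactness. Lagrange interpolation at $0,t/d,\dots,t$ gives $f(1)\le Ct^{-d}f(t)$. Thus
$$\operatorname{dist}(y,V)^d\le C\bar\ell(y).$$
With (7), boundedness and $d\ge2$, this shows that (8) implies (9).

On $V$ we have $\bar B_{22}=0$. Since $\bar B\succeq0$ everywhere, $\bar B_{12}$ and the derivative of $\bar B_{22}$ also vanish on $V$. Let $\mathcal L$ be the affine space of pairs $(y,Y)$ satisfying
$$y\in V\cap\mathcal C_=,\qquad Y_{11}=0,\qquad Y_{12}=0,\qquad P\big(F(y)-S'(\bar y)^*Y\big)=0,$$
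$$[S'(\bar y)(y-\bar y)]_{12}=0,\qquad[S'(\bar y)(y-\bar y)]_{22}=0.$$
It contains $(\bar y,\bar Y)$. Each of its elements with $S(y)_{11}\succeq0$ and $Y_{22}\succeq0$ is a KKT pair.

Let $\varepsilon_k$ be the parenthesis in (8). Step 1 of the algorithm shows that $Ay_k-b$ and $P(F(y_k)+\lambda_k)$ are $\mathcal O(r_{k+1})$. Also, $\bar B_{12}$, $\bar B_{22}$ and $\bar B_{22}'$ are $\mathcal O(\operatorname{dist}(y_k,V))$ at $y_k$. Hence $(y_k,Y_k)$ satisfies the equations of $\mathcal L$ up to $\mathcal O(\varepsilon_k)$, and lies within $\mathcal O(\varepsilon_k)$ of some $(y,Y)\in\mathcal L$.

This pair has $S(y)_{11}\succeq-C\varepsilon_kI$ and $Y_{22}\succeq-C\varepsilon_kI$. By concavity, mixing it with $(\bar y,\bar Y)$ with weight $\mathcal O(\varepsilon_k)$ gives a KKT pair. Since $(y,Y)\mapsto y-S'(y)^*Y$ is locally Lipschitz, (8) follows. ∎

#### B.1.3 Proving Theorem 3.1

Assume that the limit is degenerate. We show that the condition of the relevant row fails. Below, $k$ is large.

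**Row (a).** Lemma B.3, Robinson's bound and (4) give $e_j^2\le C(r_{j+1}^2+\mu_j)$. Summing (1) and (2) for $z^\star=z_\infty$ gives $\sum_{j\ge k}r_{j+1}^2\le e_k^2$. Thus $\Sigma_k=\sum_{j\ge k}e_j^2$ satisfies
$$\Sigma_k\le Ce_k^2=C(\Sigma_k-\Sigma_{k+1}).$$
It decays geometrically, and so does $M_k\le\Sigma_k$.

**Row (b).** Lemma B.3, (9) and (6) give
$$\Sigma_k:=\sum_{j\ge k}e_j^d\le Ce_k.\tag{10}$$
Hence $\Sigma_k-\Sigma_{k+1}\ge c\Sigma_k^d$. By convexity, $\Sigma_{k+1}^{1-d}\ge\Sigma_k^{1-d}+c(d-1)$, so $\Sigma_k=\mathcal O(k^{-1/(d-1)})$.

Since $ke_{2k}^d\le\Sigma_k$, we get $e_k=\mathcal O(k^{-1/(d-1)})$. Therefore $M_k=\mathcal O(k^{-2/(d-1)})$.

**Row (c).** The Łojasiewicz inequality and (4) give $D_j^p\le C(r_{j+1}^2+\mu_j)$. So (10) holds with $p$ in place of $d$, and $M_k=\mathcal O(k^{-2/(p-1)})$. ∎

### B.2 Proof of Theorem 3.2

#### B.2.1 Setting and notations

Our examples have linear $F$, no equations, and one main constraint. They also include the linear constraints of the cube $[-1,1]^n$. We allow $\mu_k=0$, and use three observations.

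- While $\|y_k\|\le1/2$, the cube contributes $\mathcal O(\mu_k)$ to $\lambda_k$.
- The linear map $(y_0,\lambda_0)\mapsto z_1$ is onto. It therefore suffices to find an open set of values of $z_1$.
- Replacing $S(y)$ by $S(y/R)$ and dividing the iterates by $R$ replaces $\mu_k$ by $\mu_k/R^2$. We may therefore multiply the schedule by any small constant.

Let $h$ be a smooth, even, convex function with $h(0)=0$ and
$$0<2h(u)\le uh'(u)\qquad(u>0).$$
The *curved example* has $y=(u,v,t)$, $\epsilon=1/10$, and
$$F(y)=(-v,\ u+\epsilon t,\ -\epsilon v),\qquad h(u)\le v,\qquad y\in[-1,1]^3.$$
Here $F$ is skew-symmetric, and $(0,\frac12,0)$ is strictly feasible.

The solutions are $(0,0,t)$ with $0\le t\le1$. Indeed, these are the solutions on the $t$-axis, and monotonicity against $(0,0,\frac12)$ forces any solution to have $v=0$, hence $u=0$. Thus
$$\mathcal Z=\{(0,-\epsilon t,t):0\le t\le1\}.$$
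The points with $0<t<1$ are strictly complementary. The origin is degenerate.

#### B.2.2 Intermediate results

**Lemma B.5.** *There is an absolute constant $\eta>0$ with the following property. Suppose that a positive sequence $(\tau_k)$ satisfies*
$$\tau_1\le\eta,\qquad\sqrt{M_k}\le\eta\tau_k,\qquad h'(18\tau_k)\le\min\{\eta,\ 1-\tau_{k+1}/\tau_k\}.$$
*Then, from an open set of values of $z_1$, the curved example has $z_k\to0$ and $u_k\ge\tau_k/2$.*

*Proof.* All $\mathcal O$-constants in this proof are absolute. We drop the index $k$ and use the subscript $+$ for $k+1$.

**The recursion.** Write $z=(a_1,-a_2,a_3)$. Let $\nu\ge0$ be the multiplier of $h(u)\le v$, and put $w=\nu h'(u)$. While $\|y\|\le1/2$,
$$\nu(v-h(u))=\mu,\qquad(a_1,a_2,a_3)=(u+w,\ \nu-v,\ t)+\mathcal O(\mu).\tag{11}$$
Set $\theta=1/(2+\epsilon^2)$ and $\kappa=1-2\theta=1/201$. Introduce the linear coordinates
$$\xi=a_1-a_2+\epsilon a_3,\qquad\sigma=a_1+a_2,\qquad\Delta=a_1-a_2-2\theta\xi,$$
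so that $a_1=\frac{\sigma+\Delta}2+\theta\xi$ and $a_2=\frac{\sigma-\Delta}2-\theta\xi$.

Up to $\mathcal O(\mu)$, step 1 solves $(I+F)x_+=(a_1-2w,\ a_2+2v,\ a_3)$. With $\zeta=\theta(2v+2w-\xi)$, this gives
$$z_+=(a_1-w+\zeta,\ \zeta-\nu,\ a_3+\epsilon\zeta)+\mathcal O(\mu).$$
Hence, up to $\mathcal O(\mu)$,
$$\xi_+=v+w,\qquad\sigma_+=\sigma+v-w,\qquad\Delta_+=\Delta-\kappa(v+w).\tag{12}$$
Put $\pi=\sqrt M-\sqrt{M_+}$. Then $\mu\le2\sqrt M\,\pi\le2\eta^2\pi$. For small $\eta$, each $\mathcal O(\mu)$ term below is therefore at most $\pi$ in absolute value.

**An invariant region.** Let $\Gamma=\Delta+\kappa\sigma-\sqrt M$. We prove by induction that

1. $-\eta\Delta\le\xi\le\Delta/10$;
2. $0.95\Delta\le\sigma\le10\Delta-4\sqrt M$;
3. $\Gamma\ge\tau_k$ and $\Delta+\sqrt M\le3\tau_1$.

For $k=1$, these hold on a neighborhood of the point $\xi=0$, $\sigma=\Delta=2\tau_1$.

Assume them at step $k$. They imply $\tau_k\le\Gamma\le1.05\Delta$. Hence $\sqrt M\le2\eta\Delta$ and $\Gamma\ge\Delta$. They also imply
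$$0.97\Delta\le a_1\le5.55\Delta,\qquad-0.075\Delta\le a_2\le4.6\Delta.$$
By (4), $\|y\|\le\|z\|+\sqrt{7\mu}=\mathcal O(\eta)$, so (11) and (12) apply.

Since $uw\ge0$, (11) gives $0<u\le6\Delta\le18\tau_1$. Thus $h'(u)\le\eta$, and
$$\min\{\nu,v\}\le h(u)+\sqrt\mu=\mathcal O(\eta\Delta).$$
Using (11) again, we obtain
$$\nu\le5\Delta,\qquad0\le w\le5\Delta h'(6\Delta)\le5\eta\Delta,\qquad0\le v+w\le0.08\Delta,\qquad u\ge0.9\Delta.\tag{13}$$
In particular $\Delta_+\ge0.999\Delta$. Since $\mu\le4\eta^2\Delta^2$, condition 1 persists.

For the lower bound in condition 2, use $v\ge-a_2-\mathcal O(\mu)\ge-\frac{\sigma-\Delta}2-\mathcal O(\eta\Delta)$. It gives
$$\sigma_+-\Delta_+\ge\tfrac12(\sigma-\Delta)-\mathcal O(\eta\Delta)\ge-0.05\Delta_+.$$

For the upper bound, put $\Psi=\sigma-10\Delta+4\sqrt M\le0$. By (12),
$$\Psi_+\le\Psi+1.05v-0.95w-3\pi.$$
If $\sigma\le9\Delta$, the right side is negative by (13). If $\sigma>9\Delta$, then $\nu\ge3.9\Delta$, and
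$$v=h(u)+\frac\mu\nu\le\frac{u}{2\nu}\,w+\frac{2\sqrt M}{\nu}\,\pi\le0.8w+\pi.$$
So $\Psi_+\le\Psi\le0$ in this case too.

For condition 3, (12) shows that $\Delta+\sqrt M$ does not increase, and that $\Gamma_+\ge\Gamma-2\kappa w$. If $\Gamma\ge2\tau_k$, then (13) gives $\Gamma_+\ge\Gamma/2\ge\tau_{k+1}$. Otherwise $\Delta\le2\tau_k$, and (13) gives
$$\Gamma_+\ge\Gamma\big(1-h'(12\tau_k)\big)\ge\tau_{k+1}.$$
This completes the induction.

**The limit.** By Lemma B.2, whose proof allows zero weights in the summable case, $z_k$ converges to some $(0,-\epsilon t,t)$ with $t\ge0$. At that point $\Delta=-\epsilon t$. Since every $\Delta_k$ is positive, $t=0$. Finally, (13) gives $u_k\ge\tau_k/2$. ∎

#### B.2.3 Proving Theorem 3.2

**Rows (b) and (c).** Take $h(u)=u^d$ and $\tau_k=\tau_1k^{-1/(d-1)}$. Then
$$h'(18\tau_k)=\frac{d(18\tau_1)^{d-1}}{k},\qquad1-\frac{\tau_{k+1}}{\tau_k}\ge\frac1{(d-1)(k+1)}.$$
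The first and third hypotheses of Lemma B.5 hold for small $\tau_1$. If $M_k=\mathcal O(k^{-2/(d-1)})$, rescaling gives the second. This proves row (b), including the distance bound.

For row (c), choose an even $d$ with $2/(d-1)\le\varepsilon$.

**Row (d).** Rescale so that $M_1\le\eta^4$, and set $\tau_k=\sqrt{M_k}/\eta$. This sequence decreases strictly to zero. Let $\psi$ be smooth, zero on $(-\infty,0]$, and satisfy $\psi'''>0$ on $(0,\infty)$. Define
$$h(u)=\sum_{j\ge1}c_j\,\psi(|u|-18\tau_j),\qquad c_j=\frac{2^{-j}}{\psi'(18\tau_1)}\ \min_{i\le j}\min\Big\{\eta,\ 1-\frac{\tau_{i+1}}{\tau_i}\Big\}.$$
This function is smooth, even, convex, and positive away from zero. Its derivative is convex on $[0,\infty)$ and vanishes at zero, so $2h(u)\le uh'(u)$.

Only terms with $j>k$ contribute to $h'(18\tau_k)$. The choice of $c_j$ thus gives the third hypothesis, and Lemma B.5 applies.

**Row (a).** Suppose $M_k=\mathcal O(q^k)$. Choose $0<\theta\le1/10$ with $(1-2\theta)^2\ge q$, and take
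$$F(u,v)=\tfrac{\theta}{1-2\theta}\,(u+v)\,(1,1),\qquad v\ge0,\qquad(u,v)\in[-1,1]^2.$$
The solutions are $(-v,v)$ with $0\le v\le1$. Those with $0<v<1$ are strictly complementary, and the origin is degenerate. If $\nu$ is the multiplier of $v\ge0$, then near the origin
$$z_{k+1}=y_k-\theta(u+v+\nu)(1,1)+\mathcal O(\mu_k).$$

Write $z_k=(a,-p)$. Suppose that $0<a\le\eta$, $0\le p\le a/2$ and $\sqrt{\mu_k}\le\eta a$, where $\eta$ is now small relative to $\theta$. From $\nu v=\mu_k$ we get $(u,v,\nu)=(a,0,p)+\mathcal O(\eta a)$. Therefore
$$(1-2\theta)a\le a_+\le(1-\theta/2)a,\qquad0\le p_+\le2\theta a\le a_+/2.$$
Rescale so that $\sqrt{\mu_k}\le\frac12\eta^2(1-2\theta)^{k-1}$. By induction, every $z_1$ with $\eta/2<a<\eta$ and $0<p<a/2$ leads to the origin. ∎

### B.3 Proof of Theorem 4.1

#### B.3.1 Intermediate results

The next lemma extends local linear convergence under strict complementarity (Kang et al., 2025) to a positive barrier weight.

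**Lemma B.6.** *Let $F$ and $S$ be affine, and suppose that $z_k$ converges to a strictly complementary point. Let $z^\star$ be the projection of $z_k$ onto $\mathcal Z$, and put $E_k=\|y_k-y^\star\|+\|\lambda_k-\lambda^\star\|$. There is $q\in(0,1)$ such that, for large $k$,*
$$D_{k+1}\le qD_k+C\mu_k,\qquad E_k+r_{k+1}\le C(D_k+\mu_k).$$

*Proof.* Take $\bar z=z_\infty$. Here $V=\mathbb R^n$. Applying (1) and (2), with zero weight, to the stationary run at any KKT pair gives $\bar g=0$. So every KKT pair lies in $\mathcal L$.

It follows that $(\bar y,\bar Y)$ is in the relative interior of the convex set of KKT pairs, and hence $\bar z\in\operatorname{ri}\mathcal Z$. Thus $2z^\star-\bar z\in\mathcal Z$ for large $k$. Averaging pairs gives a KKT pair for $z^\star$ with $S^\star\succeq\bar S/2$ and $Y^\star\succeq\bar Y/2$. We claim that, for this pair,
$$\chi_k\ge c\,\omega_k^2-C\mu_k(E_k+\mu_k).\tag{14}$$

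If $\bar g_k\ge4m\mu_k$, then (2) gives $\chi_k\ge\bar g_k/4$, and (14) follows from (7).

Otherwise, drop the index $k$. By (7), $S_{22}$ and $Y_{11}$ are $\mathcal O(\mu)$. Hence
$$Y_{22}\succeq\mu S_{22}^{-1}\succeq cI,\qquad S_{11}\succeq\mu Y_{11}^{-1}\succeq cI.$$
The equation $SY=\mu I$ gives $Y_{12}=-S_{11}^{-1}S_{12}Y_{22}$. Therefore
$$-\langle S_{12},Y_{12}\rangle\ge c\|S_{12}\|^2,\qquad\omega\le C(\|S_{12}\|+\mu).$$

The constant map $S'^*$ sends $\operatorname{diag}(0,Y_{22})-Y^\star$ to a vector of norm $\mathcal O(E+\omega)$. Its restriction to matrices supported on the $22$ block has a bounded right inverse on its range. So there is a symmetric $\tilde Y=\operatorname{diag}(0,\tilde Y_{22})$ with $-S'^*\tilde Y=\lambda^\star$ and $\|Y_{22}-\tilde Y_{22}\|\le C(E+\omega)$. Then
$$\begin{aligned}\chi&=-\langle S-S^\star,Y-\tilde Y\rangle\\&=-2\langle S_{12},Y_{12}\rangle-\langle S_{11}-S^\star_{11},Y_{11}\rangle-\langle S_{22},Y_{22}-\tilde Y_{22}\rangle\\&\ge c\|S_{12}\|^2-C\mu(E+\omega).\end{aligned}$$
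Young's inequality now gives (14).

Since $E_k^2/2\le D_k^2-2\chi_k$, (14) implies $E_k\le C(D_k+\mu_k)$. Substituting into (1),
$$D_{k+1}^2\le D_k^2-r_{k+1}^2-c\,\omega_k^2+C\mu_k(D_k+\mu_k).$$
This bounds $r_{k+1}$. By (8), the right side is at most $(1-c)D_k^2+C\mu_k(D_k+\mu_k)$, which gives the contraction. ∎

#### B.3.2 Proving Theorem 4.1

**(i)** Here $M_k\asymp k^{1-\alpha}$ is finite and is not $\mathcal O(k^{-2})$. Theorem 3.1(b), with $d=2$, gives a strictly complementary limit. Lemma B.6 then gives $D_k+E_k+r_{k+1}=\mathcal O(k^{-\alpha})$.

**(ii)** The realized weights are positive and summable, so App. B.1 applies to them. Suppose that the limit is degenerate. Then (10) holds with $d=2$, and $\mu_j\le M_j=\mathcal O(j^{-2})$. Since $\gamma<2$, the minimum in the rule must equal $r_j$ for large $j$. Thus $\mu_j\ge r_j^\gamma$.

Let $H=\lceil L/e_k\rceil$ for a constant $L$. By (10), $e_{k+H}^2\le Ce_k^2/L$. Since $e_k\le C\rho_k$, a large fixed $L$ gives $\rho_{k+H}\le\rho_k/2$. Hence
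$$\sum_{j=k+1}^{k+H}r_j\ge\rho_k/2\ge ce_k.$$
By Hölder's inequality,
$$e_k^2\ge M_k\ge\sum_{j=k+1}^{k+H}r_j^\gamma\ge H^{1-\gamma}(ce_k)^\gamma\ge c\,e_k^{2\gamma-1}.$$
This is impossible, because $e_k\to0$ and $2\gamma-1<2$. The limit is therefore strictly complementary.

Now apply Lemma B.6, and set $\Theta_k=D_k+(C/q)\mu_k$ with its constants. Since $\gamma>1$,
$$\mu_{k+1}\le r_{k+1}^\gamma+\delta^{k+1}=o(\Theta_k)+\delta^{k+1}.$$
It follows that $\Theta_{k+1}\le(q+o(1))\Theta_k+C\delta^{k+1}$. Thus $\Theta_k$, $E_k$ and $r_k$ decay geometrically. Summing the steps $r_k$ shows that $z_k$ converges R-linearly, and the bounds on $E_k$ and $r_{k+1}$ give the same for $(x_k,y_k,\lambda_k)$. ∎
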